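# Bilevel Optimization with Lower-Level Uniform Convexity: A Sharp Threshold at $p=5$ for Smooth Full-Rank Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Small hypergradients can be found efficiently when the lower level of a bilevel problem is strongly convex, but not in general when it is merely convex. Wu et al. (2026) proposed uniform convexity with exponent $p$ as an intermediate class. Their algorithm covers every $p$, under an additional condition that ties both levels to the coordinatewise power $y^{p-1}$ and makes the hyperobjective differentiable.

We determine what happens without that condition, when the hyperobjective need not be Lipschitz. We assume that the upper-level function and the lower-level gradient have Lipschitz third derivatives, and that the Jacobian of the lower-level gradient in both variables jointly has full row rank. In this class, tractability ends exactly at $p=5$, unless P = NP.

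For fixed $p<5$, a deterministic algorithm gets within distance $\delta$ of a point where the hyperobjective has a Fréchet subgradient of norm at most $\epsilon$. Its running time is $\epsilon^{-4}\operatorname{polylog}(1/\epsilon\delta)$ times a polynomial in the dimension and the problem constants. This range includes quartic lower levels with singular Hessians. For every rational $p\ge5$, the same task is NP-hard at constant accuracy. For rational $p>5$, finding an ordinary hypergradient of norm at most one is CLS-hard even when the hyperobjective is differentiable. At $p=4$, the problem becomes NP-hard if we drop either the rank condition or one derivative of the upper-level function.

## 1 Introduction

Bilevel optimization models tasks in which one objective is evaluated at the solution of another, such as hyperparameter selection and meta-learning. It takes the form
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).$$
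Under lower-level strong convexity, $\Phi$ is smooth and a small hypergradient can be found efficiently (Ghadimi and Wang, 2018). Under convexity alone, $\Phi$ may be discontinuous and the task is intractable (Chen et al., 2024).

Wu et al. (2026) asked for a tractable class between these two and proposed *lower-level uniform convexity* (LLUC) with exponent $p\ge2$. They proved a stochastic oracle bound of $\widetilde O(\epsilon^{-5p+6})$. Their analysis also requires $f$ and $\nabla_yg$ to be differentiable functions of $(y_1^{p-1},\dots,y_{d_y}^{p-1})$, up to a fixed shift.

For $p>2$, this requirement forces $\partial f/\partial y_i$ and the $i$-th column of the lower-level Hessian to vanish on the hyperplane $y_i=0$. The upper level is thus assumed to cancel the singularities of the lower level. At $p=4$, even the squared loss $\|y-b\|^2$ is excluded. This leaves the following question open.

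**For which exponents does uniform convexity make small hypergradients computable in polynomial time, when the upper level does not cancel the singularities?**

We answer it for smooth problems in which the joint Jacobian $[\nabla^2_{yx}g,\ \nabla^2_{yy}g]$ has full row rank. This is the usual linear independence condition for the constraint $\nabla_yg=0$, and it allows $\nabla^2_{yy}g$ to vanish entirely. Since $\Phi$ can have cusps, we measure stationarity by Fréchet subgradients. These equal the hypergradient wherever it exists.

The threshold comes from comparing two scales. A step of length $r$ along the graph of $y^*$ may move $x$ by only $r^{p-1}$. A cubic Taylor model describes $f$ on that step up to error $r^4$. The slope that the model leaves unresolved is therefore $r^{5-p}$. For $p<5$ this tends to zero, and cubic models can be searched efficiently for descent. For $p\ge5$ the quartic terms matter, and they can encode NP-hard problems.

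Our contributions are as follows.

- **An algorithm for $p<5$** (Theorem 5.1). Under the smoothness and rank assumptions, it runs in time polynomial in the dimension, the problem constants, $1/\epsilon$ and $\log(1/\delta)$. It needs neither $p$ nor the modulus of convexity. If $g$ is also $1/\kappa$-strongly convex, it finds $\|\nabla\Phi(x)\|\le\epsilon$ with only polylogarithmic dependence on $\kappa$ (Corollary 5.2).
- **Hardness for $p\ge5$** (Theorems 6.1(i) and 6.2). Under the same assumptions the task is NP-hard, already for $g=\frac1p\|y\|^p-\langle x,y\rangle$. For $p>5$, finding a small ordinary hypergradient of a differentiable $\Phi$ is CLS-hard.
- **Necessity of the assumptions** (Theorem 6.1(ii), (iii)). At $p=4$, the task is NP-hard without the rank condition. It is also NP-hard if $f$ only has a Lipschitz Hessian.

## 2 Related Work

**Bilevel Optimization with Strong or Uniform Convexity.** Non-asymptotic guarantees under strong convexity begin with Ghadimi and Wang (2018). Chen, Ji and Zhang (2025) prove oracle lower bounds polynomial in the condition number. Corollary 5.2 avoids this dependence through its additional assumptions, at a polynomial cost in the dimension. The closest work is Wu et al. (2026), and neither problem class contains the other. Theirs allows every $p$ and noisy oracles, and has no rank condition. Ours allows general smooth upper levels and non-Lipschitz hyperobjectives.

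**Bilevel Optimization with Singular Lower-Level Hessians.** Chen et al. (2024) treat Polyak–Łojasiewicz lower levels, and Chen, Li and So (2025) obtain Clarke stationarity under a linear error bound. Yang et al. (2026) obtain Clarke and Goldstein guarantees for locally Lipschitz hyperobjectives. None of these conditions holds for $\Phi(x)=|x|^{2/3}$, which belongs to our class. Lu and Mei (2024) and Dong et al. (2026) bound the KKT residuals of constrained reformulations. Under LLUC, a vanishing KKT residual need not give a small hypergradient (Example 2).

**Higher-Order Optimality.** Testing local optimality of a quartic is hard (Murty and Kabadi, 1987). Anandkumar and Ge (2016) show that third-order local minima can be found efficiently, while fourth-order ones are NP-hard. This boundary underlies our threshold, and the first stage of our algorithm is a deterministic variant of their approach. The remaining stages turn an approximate third-order minimum into an exact subgradient at a point computable to high precision.

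**Hardness of Stationarity.** Kornowski and Shamir (2022) prove oracle lower bounds for getting near a stationary point of a Lipschitz function. Ahmadi and Zhang (2022) and Ahmadi and Hall (2026) prove NP-hardness for local minimizers and approximate critical points of polynomials. Like Ahmadi and Zhang, we use a quartic form whose sign encodes the answer. Our CLS reduction starts from Fearnley et al. (2024). Its intermediate step, from box constraints to an unconstrained quartic, also appears in Kroer et al. (2026). We prove the version we need.

## 3 Preliminaries

Norms are Euclidean, or the induced operator norms. Write $z=(x,y)$, $d=d_x+d_y$, and
$$G=\nabla_yg,\qquad H=\nabla^2_{yy}g,\qquad J=DG=[\nabla^2_{yx}g,\ H].$$
The graph of $y^*$ is $\mathcal M=\{z:G(z)=0\}$. We fix a starting point $z_0\in\mathcal M$ and put $\mathcal S=\{z\in\mathcal M:f(z)\le f(z_0)\}$.

**Definition 3.1.** A vector $w$ is a *Fréchet subgradient* of $\Phi$ at $x$ if
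$$\Phi(x')\ge\Phi(x)+\langle w,x'-x\rangle+o(\|x'-x\|).$$
The point $x$ is *$\epsilon$-stationary* if it has such a subgradient with $\|w\|\le\epsilon$. A point is *$(\delta,\epsilon)$-stationary* if it lies within distance $\delta$ of an $\epsilon$-stationary point.

Unlike Goldstein stationarity, this definition does not allow averaging gradients from different points.

### 3.1 The Problem Class

Let $p\ge2$, $\mu\in(0,1]$ and $L\ge2$.

**Assumption 3.2 (LLUC).** Each $g(x,\cdot)$ is differentiable, and for all $y,y'$,
$$g(x,y')\ge g(x,y)+\langle G(x,y),y'-y\rangle+\tfrac\mu p\|y'-y\|^p.$$

**Assumption 3.3 (Smoothness).** On the unit ball around each point of $\mathcal S$, the derivatives of $f$ and $G$ of orders one to three are bounded by $L$, and their third derivatives are $L$-Lipschitz. Also, $f(z_0)-\inf\Phi\le L$.

**Assumption 3.4 (Full rank).** $J(z)J(z)^\top\succeq L^{-2}I$ for every $z\in\mathcal S$.

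**Remark:** Strong convexity implies the rank condition, because $JJ^\top\succeq H^2$. For $C^\infty$ functions $g$, Sard's theorem shows that full rank also holds after almost every linear perturbation in $y$, although it gives no bound on $L$.

Under Assumption 3.3, $H$ can be singular on $\mathcal S$ only if $p\ge4$. Indeed, if $H(z)[v,v]=0$, the nonnegative function $t\mapsto H(x,y+tv)[v,v]$ is $O(t^2)$. The new tractable range is therefore $4\le p<5$.

**Model of computation.** Given a rational point and an accuracy, an oracle returns $f$ and $G$ to that accuracy. The point $z_0$, which is the solution of one convex problem, is available to any requested accuracy. Time counts oracle calls and bit operations, with coordinates and values measured relative to $z_0$ and $f(z_0)$.

**Notation.** We write $a\lesssim b$ if $a\le(dL)^cb$ for an absolute constant $c$. We write $a\lesssim_pb$ if $a\le(dL/\mu)^cb$, where $c$ depends only on $p$. The letters $C$ and $C_p$ denote factors of these two kinds.

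### 3.2 Examples

**Example 1.** Let $g(x,y)=\|Ay-b\|_4^4-\langle Bx,y\rangle$, where $A$ has full column rank and $B$ has full row rank. The assumptions hold with $p=4$ for every smooth $f$ for which $\mathcal S$ is bounded.

**Example 2.** Wu et al. (2026) consider $g(x,y)=\frac14y^4-y\sin x$. On $\mathcal M$ we have $\|J\|^2=\cos^2x+9|\sin x|^{4/3}\ge1$. Our class allows $f=(y-b)^2$, for which $\Phi$ is not Lipschitz.

Their choice $f=y^3$ gives $\Phi(x)=\sin x$. The origin is then an exact KKT point of $\min\{f:G=0\}$, with multiplier zero, although $\Phi'(0)=1$.

## 4 Local Structure of the Solution Manifold under LLUC

Assumptions 3.2–3.4 hold throughout Sections 4 and 5. The map $y^*$ can be singular, but its graph is smooth, so we work in coordinates on the graph.

Fix $\bar z=(\bar x,\bar y)\in\mathcal S$. Let the columns of $U$ be an orthonormal basis of $\ker J(\bar z)$, and let $J^\dagger$ be the pseudoinverse of $J(\bar z)$. Put $r_0=1/(8L^3)$.

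**Lemma 4.1 (Chart).** For $\|s\|<r_0$ there is a unique $\nu(s)$ with $\|\nu(s)\|<r_0$ such that
$$\phi(s):=\bar z+Us+J^\dagger\nu(s)\in\mathcal M.$$
The image of $\phi$ is relatively open in $\mathcal M$ and lies within $1/16$ of $\bar z$. The derivatives of $\phi$ of orders one to three, and the Lipschitz constant of the third, are $\lesssim1$.

Write $\phi=(X,Y)$ and $F=f\circ\phi$. Then $\Phi(X(s))=F(s)$, and all singular behavior of $\Phi$ comes from inverting the smooth map $X$.

**Theorem 4.2 (Local Structure).** The following hold for all $s,s'$ in the chart and all vectors $\xi$.

(a) $\|D^2X(s)[\xi,\xi]\|\lesssim\|\xi\|^{3/2}\,\|DX(s)\xi\|^{1/2}$.

(b) If $p<5$, $\theta>0$ and $\|X(s')-X(s)\|\le\theta^3$, then
$$\|s'-s\|\lesssim_p\theta,\qquad \|DX(s)(s'-s)\|\lesssim_p\theta^3,\qquad \|DX(s')\xi\|\lesssim_p\|DX(s)\xi\|+\theta^2\|\xi\|.$$

**Remark:** Part (a) says that convexity removes the quadratic term of $X$ in any direction where the linear term vanishes. Part (b) says that, for $p<5$, the cubic term cannot vanish as well. It also shows that nondegeneracy of $DX$ survives a small change in $x$. The proofs are in Appendix A.

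## 5 Algorithm and Convergence Analysis

### 5.1 Algorithm Design

The algorithm has a parameter $K$, which it finds by doubling from $K_0=(dL)^{c_0}$. Here $c_0$ is a sufficiently large absolute constant. Put
$$r=\epsilon K^{-6},\qquad M=K^{21},\qquad \zeta=K^{-60}.$$

**Test points.** At a base point $\bar z$, rotate $U$ so that $\nabla^2F(0)$ is within $r^2$ of a diagonal matrix $\operatorname{diag}(a_i)$. Define
$$\alpha_i=|a_i|+r^2,\qquad q(s)^2=\sum_i\alpha_is_i^2,\qquad \beta=\frac{r_0}{4(1+\max_i\sqrt{\alpha_i})}.$$
With $e_i$ the coordinate vectors, the test set $\mathcal T$ consists of the $O(d^3)$ points
$$\pm re_i,\qquad \pm r^2\alpha_i^{-1/2}e_i,\qquad \beta\sqrt{\alpha_i}\,(\pm e_i\pm e_j\pm e_k)\quad(\alpha_j,\alpha_k\le\alpha_i).$$
Indices may repeat, and all choices of signs are included.

**Rescaling.** When no test point gives enough descent, put
$$N=\operatorname{diag}(\alpha_i)+r^{-2}DX(0)^\top DX(0),\qquad S=r^2N^{-1/2},$$
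and define
$$\hat F(u)=\frac{F(Su)-F(0)}{r^4},\qquad \hat X(u)=\frac{X(Su)-\bar x}{r^3},\qquad |u|=\frac{\|Su\|}{r},\qquad \hat q(u)=\frac{q(Su)}{r^2}.$$
These definitions give
$$|u|\le\hat q(u),\qquad \|u\|^2=\hat q(u)^2+\|D\hat X(0)u\|^2.\tag{1}$$

We work in the ball $\mathcal B=\{\|u\|\le K^2\}$, which $S$ maps into the chart. Theorem 4.2 is invariant under this rescaling. It holds for $\hat X$ when the norms of arguments and directions are replaced by $|\cdot|$.

**Local objectives.** The algorithm then minimizes three functions in turn:
$$\begin{aligned}
W(u)&=K^{-2}\|u\|^2+\|\hat X(u)\|^2-|u|^2,\\
\Psi(u)&=\hat F(u)+K^8\|\hat X(u)-\hat X(u_1)\|^2,\\
\Xi(u)&=\Psi(u)+K^{45}\|\hat X(u)-\hat X(u_2)\|^2.
\end{aligned}$$
Here $u_1$ and $u_2$ are the results of the first two minimizations.

The negative term in $W$ moves the iterate away from points where $F$ and $X$ are flat in a common direction. The function $\Psi$ restores approximate stationarity while changing $x$ very little. The function $\Xi$ is then strongly convex near $u_2$, so Newton's method applies.

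**Algorithm 1: Descend$(h,u)$**

1. If $\|u\|>K^2-1$, report failure.
2. If $\|\nabla h(u)\|>\zeta$, let $v=\nabla h(u)/\|\nabla h(u)\|$. Otherwise, if $\lambda_{\min}(\nabla^2h(u))<-\zeta$, let $v$ be a corresponding unit eigenvector. If neither holds, return $u$.
3. Replace $u$ by whichever of $u\pm(\zeta/M)v$ has the smaller value of $h$, and go to step 1.

**Algorithm 2: Main algorithm** (input: $z_0,L,\epsilon,\delta$)

For $K=K_0,2K_0,4K_0,\dots$, run the following stages. Pass to the next $K$ if a call or a test fails.

1. Set $\bar z=z_0$. While some $s\in\mathcal T$ has $F(s)\le F(0)-r^4$, replace $\bar z$ by $\phi(s)$ and rebuild the chart and $\mathcal T$.
2. Rescale, and compute $u_1=\text{Descend}(W,0)$.
3. Compute $u_2=\text{Descend}(\Psi,u_1)$.
4. Test that $\|\hat X(u_2)-\hat X(u_1)\|\le K^{-2}/4$ and $\nabla^2\Xi(u_2)\succeq I/4$. If both hold, take $\lceil\log_2(2/\delta)\rceil$ Newton steps on $\Xi$ from $u_2$. Return $X(Su)$ at the last iterate $u$.

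### 5.2 Main Results

**Theorem 5.1.** Fix $p\in[2,5)$. There is a constant $c$, depending only on $p$, with the following property. Under Assumptions 3.2–3.4, for all $\epsilon,\delta\in(0,1]$, Algorithm 2 returns a $(\delta,\epsilon)$-stationary point of $\Phi$ in time
$$(dL/\mu)^c\,\epsilon^{-4}\log^c\frac3{\epsilon\delta}.$$
The algorithm is deterministic and uses neither $p$ nor $\mu$.

**Corollary 5.2.** In the setting of Theorem 5.1, suppose a number $\kappa\ge1$ is given for which one of the following holds:

(a) every $g(x,\cdot)$ is $1/\kappa$-strongly convex;

(b) $\Phi$ is differentiable and $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le\kappa\|x-x'\|^{1/(p-1)}$ whenever $\|x-x'\|\le1$.

Then a point with $\|\nabla\Phi(x)\|\le\epsilon$ can be computed in time $(dL/\mu)^c\epsilon^{-4}\log^c(3\kappa/\epsilon)$, where $c$ depends only on $p$.

**Remark:** Condition (b) is the regularity that Wu et al. (2026) establish for their class. The exponent $c$ in our proof is large and grows as $p\to5$. We have not tried to optimize it.

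### 5.3 Proof Sketch

The proof consists of one lemma for each stage. Complete proofs are in Appendix B. Below, $K_p=(dL/\mu)^{c_1}\ge K_0$ for a sufficiently large $c_1$ depending only on $p$.

**Lemma 5.3.** Let $K\ge K_0$. After Stage 1, for all $u\in\mathcal B$ and all $\xi$,
$$\tfrac14\hat q(u)^2-C(1+|u|^4)\le\hat F(u)\le\hat q(u)^2+C(1+|u|^4),\tag{2}$$
$$\nabla^2\hat F(u)[\xi,\xi]\ge\tfrac12\hat q(\xi)^2-C\big(1+\hat q(u)+|u|^2\big)|\xi|^2.\tag{3}$$
On $\mathcal B$, the functions $\hat X,W,\Psi,\Xi$ and their derivatives up to order three are bounded by $K^7,M,M,K^{58}$, respectively.

**Lemma 5.4.** Let $p<5$ and $K\ge K_p$. Stage 2 succeeds, with $|u_1|\lesssim_p1$, $\|\hat X(u_1)\|\lesssim_p1$ and $\|u_1\|\lesssim_pK$. Moreover,
$$|\xi|\lesssim_p\|\xi\|/K+\|D\hat X(u_1)\xi\|\qquad\text{for all }\xi.\tag{4}$$

**Remark:** Inequality (4) is the central estimate. A unit direction that barely moves $x$ must have small $|\xi|$. By (1), (3) and Theorem 4.2(b), the upper level has positive curvature in such a direction. In every other direction, a proximal term in $x$ supplies the curvature.

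**Lemma 5.5.** Let $p<5$ and $K\ge K_p$. Stage 3 succeeds, with $\|\hat X(u_2)-\hat X(u_1)\|\lesssim_pK^{-3}$ and $\nabla^2\Xi(u_2)\succeq I/3$.

**Lemma 5.6.** For any $K\ge K_0$, if the tests in Stage 4 pass, then the output is $(\delta,\epsilon)$-stationary.

**Remark:** The constants in Lemma 5.6 do not involve $p$ or $\mu$. The algorithm can therefore recognize success without knowing them.

## 6 Hardness Results

The instances below are given by explicit formulas, and their oracles run in polynomial time. They have $z_0=0$, and $L$ and $1/\mu$ are polynomially bounded in $d$. Proofs are in Appendices C and D.

**Theorem 6.1.** Finding a $(1/3,1)$-stationary point is NP-hard in each of the following settings.

(i) The exponent $p\ge5$ is a fixed rational number, Assumptions 3.2–3.4 hold, $g=\frac1p\|y\|^p-\langle x,y\rangle$, and $f$ is a polynomial of degree $2\lceil p/2\rceil$.

(ii) The exponent is $p=4$, Assumptions 3.2 and 3.3 hold, $g$ is a quartic polynomial, and $f$ is a convex quadratic.

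(iii) The exponent is $p=4$, $g=\frac14\|y\|^4-\langle x,y\rangle$, and Assumptions 3.2–3.4 hold except that $f$ only has a Lipschitz Hessian.

These instances have a kink or cusp at the origin. The next result shows that hardness persists for ordinary gradients. Recall that CLS = PPAD ∩ PLS is the class of continuous local search problems.

**Theorem 6.2.** Fix a rational $p>5$. Finding $x$ with $\|\nabla\Phi(x)\|\le1$ is CLS-hard under Assumptions 3.2–3.4. This holds even when $g(x,\cdot)$ is also $1/\kappa$-strongly convex, with $\log\kappa$ polynomial in the input length, so that $\Phi$ is differentiable everywhere.

**Remark:** By Corollary 5.2(a), this same problem is solvable in polynomial time for $p<5$.

## 7 Conclusion

For smooth full-rank bilevel problems, uniform convexity makes near-stationarity tractable exactly when $p<5$, unless P = NP. Quartic degeneracy can be handled for general smooth upper levels, while higher-order degeneracy needs further structure. We have not determined the optimal dependence on $\epsilon$, on the dimension, or on oracle noise. The differentiable problem of Theorem 6.2 also remains open at the single value $p=5$.

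## References

- A. A. Ahmadi and G. Hall. On approximate computation of critical points. arXiv:2601.21917, 2026.
- A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 2022.
- A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*, 2016.
- H. Chen, J. Li and A. M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. arXiv:2506.04587, 2025.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.
- L. Chen, J. Xu and J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*, 2024.
- Y. Dong, J. Yang, W. Yao and J. Zhang. Newton-based methods for bilevel optimization beyond lower-level strong convexity. arXiv:2610.26839, 2026.
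- J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024. arXiv:2311.13738.
- M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 1963.
- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
- C. Kroer, R. Mehta and T. Nan. The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556, 2026.
- Z. Lu and S. Mei. First-order penalty methods for bilevel optimization. *SIAM Journal on Optimization*, 2024.
- K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 1987.
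- Y. Wu, X. Gong, J. Hao and M. Liu. Bilevel optimization with lower-level uniform convexity: Theory and algorithm. arXiv:2603.00027, 2026.
- Z. Yang, R. Jiang and M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.

## A Proofs in Section 4

### A.1 Proof of Lemma 4.1

We have $\|J^\dagger\|\le L$. If $\|s\|,\|\nu\|\le r_0$, the point $z=\bar z+Us+J^\dagger\nu$ is within $1/(4L^2)\le1/16$ of $\bar z$. Hence
$$\|I-J(z)J^\dagger\|\le1/4.\tag{5}$$
Also, $\|G(\bar z+Us)\|\le Lr_0^2/2\le r_0/2$. The map $\nu\mapsto\nu-G(\bar z+Us+J^\dagger\nu)$ is therefore a contraction of the closed ball of radius $r_0$ into its interior. Its fixed point is $\nu(s)$.

The map $(s,\nu)\mapsto z$ is an affine bijection, so the image of $\phi$ is relatively open. The implicit function theorem gives differentiability. Differentiating $G\circ\phi=0$ up to three times and using (5) gives the stated bounds. ∎

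### A.2 Proof of Theorem 4.2

**(a)** Assume $\|\xi\|=1$. Put $z=(x,y)=\phi(s)$ and $(a,b)=D\phi(s)\xi$, so that $a=DX(s)\xi$ and $\|a\|,\|b\|\lesssim1$. Since $J(z)(a,b)=0$, we have $H(z)[b,b]\lesssim\|a\|$.

We use the argument behind Glaeser's (1963) inequality. The function $\chi(y')=H(x,y')[b,b]$ is nonnegative and has a $C$-Lipschitz gradient within distance $1/2$ of $y$. A step of length $t\le1/2$ against its gradient gives
$$0\le\chi(y)-t\|\nabla\chi(y)\|+Ct^2.$$
Take $t=\min(1/2,\|a\|^{1/2})$, or let $t\to0$ if $a=0$. This yields $\|\nabla\chi(y)\|\lesssim\|a\|^{1/2}$.

By symmetry of the third $y$-derivative of $g$, we have $\nabla\chi(y)=D^2G(z)[(0,b),(0,b)]$. It follows that $\|D^2G(z)[(a,b),(a,b)]\|\lesssim\|a\|^{1/2}$. Differentiating $G\circ\phi=0$ twice gives
$$J(z)J^\dagger D^2\nu(s)[\xi,\xi]=-D^2G(z)[(a,b),(a,b)].$$
Now (5) and $D^2\phi=J^\dagger D^2\nu$ prove (a).

**(b)** Let $\phi(s)=(x,y)$ and $\phi(s')=(x',y+\tau v)$, with $\|v\|=1$ and $0\le\tau\le1/8$. For $0\le t\le1/2$, define
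$$\psi(t)=H(x,y+tv)[v,v]\ge0,\qquad I(t)=\int_0^t\psi=\langle G(x,y+tv),v\rangle.$$
Uniform convexity gives $I(t)\ge(2\mu/p)t^{p-1}\ge\mu t^{p-1}/3$.

Let $\pi$ be the quadratic Taylor polynomial of $\psi$ at zero, and let $\gamma$ be the largest absolute value of its coefficients. Since $\psi\ge0$,
$$\Big|I(t)-\int_0^t|\pi|\Big|\le Lt^4.\tag{6}$$
At $t_0=(\mu/8L)^{1/(5-p)}<1/2$, the right side equals $\mu t_0^{p-1}/8$. Thus $\int_0^{t_0}|\pi|\gtrsim_p1$, and so $\gamma\gtrsim_p1$.

Equivalence of norms on quadratic polynomials gives $\int_0^t|\pi|\ge c'\gamma t^3$ for an absolute $c'>0$. By (6), $I(t)\ge c'\gamma t^3/2$ for $t\le\min(1/2,c'\gamma/2L)$. Since $I$ is increasing, $I(t)\gtrsim_pt^3$ throughout $[0,1/2]$.

On the other hand, $G(x',y+\tau v)=0$ gives $I(\tau)\le L\|x-x'\|$. Since $s'-s=U^\top(\phi(s')-\phi(s))$ and $\|x-x'\|\le1$, we obtain
$$\|s'-s\|^3\lesssim_p\|x-x'\|\le\theta^3.$$

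Put $h=s'-s$. Taylor's formula and (a) give
$$\|DX(s)h\|\lesssim_p\theta^3+\theta^{3/2}\|DX(s)h\|^{1/2},$$
and hence $\|DX(s)h\|\lesssim_p\theta^3$.

Finally, consider the norm $\|\xi\|_\theta=\|\xi\|/\theta+\|DX(s)\xi\|/\theta^3$. Part (a) gives $\|D^2X(s)[\xi,\xi]\|\lesssim\theta^3\|\xi\|_\theta^2$, and we have shown $\|h\|_\theta\lesssim_p1$. By polarization,
$$\|D^2X(s)[h,\xi]\|\lesssim_p\theta^2\|\xi\|+\|DX(s)\xi\|.$$
The vector $DX(s')\xi$ differs from $DX(s)\xi+D^2X(s)[h,\xi]$ by at most $C\|h\|^2\|\xi\|$. This proves the last inequality. ∎

## B Proofs in Section 5

### B.1 Proof of Lemma 5.3

Let $b=\nabla F(0)$, $A=\nabla^2F(0)$, $T=D^3F(0)$ and
$$\Pi(s)=\langle b,s\rangle+\tfrac16T[s,s,s].$$
Note that $A[s,s]\le q(s)^2$ and $1\lesssim\beta\le1$. The set $\mathcal T$ is symmetric, and none of its points decreases $F$ by $r^4$. Taylor's formula at $s$ and $-s$ therefore gives
$$|\Pi(s)|\le\tfrac12A[s,s]+r^4+C\|s\|^4\qquad(s\in\mathcal T).\tag{7}$$

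Taking $s=re_i$ shows that $A_{ii}\ge-Cr^2$. Thus $\alpha_i\le a_i+Cr^2$, and
$$A[\xi,\xi]\ge q(\xi)^2-Cr^2\|\xi\|^2.$$

Next take $s_\sigma=\beta\sqrt{\alpha_i}(\sigma_1e_i+\sigma_2e_j+\sigma_3e_k)$, where $\alpha_j,\alpha_k\le\alpha_i$. Inequality (7) gives $|\Pi(s_\sigma)|\lesssim\alpha_i^2$. The identity
$$\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\Pi(s_\sigma)=8\beta^3\alpha_i^{3/2}T_{ijk}$$
holds even when indices repeat. Hence $|T_{ijk}|\lesssim\max(\alpha_i,\alpha_j,\alpha_k)^{1/2}$.

For $s=r^2\alpha_i^{-1/2}e_i$, both $|\Pi(s)|$ and $|T[s,s,s]|$ are $\lesssim r^4$. Hence $|b_i|\lesssim r^2\sqrt{\alpha_i}$.

Summing over indices and rescaling, we obtain
$$|D\hat F(0)u|\lesssim\hat q(u),\qquad \hat q(\xi)^2-C|\xi|^2\le\nabla^2\hat F(0)[\xi,\xi]\le\hat q(\xi)^2,$$
$$|D^3\hat F(0)[u,\xi,\xi]|\lesssim\hat q(u)|\xi|^2+|u|\,\hat q(\xi)\,|\xi|.$$
Moreover, $D^3\hat F$ is $C$-Lipschitz when all arguments are measured in $|\cdot|$. Taylor's formula and the arithmetic–geometric mean inequality now give (2) and (3).

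By (1), these estimates also bound $\hat F$ and its first three derivatives on $\mathcal B$ by $CK^8$. We have $\hat X(0)=0$, $\|D\hat X(0)\|\le1$ and $\|D^3\hat X\|\lesssim1$. Theorem 4.2(a) gives $\|D^2\hat X(0)\|\lesssim1$. Thus $\hat X$ and its first three derivatives are bounded by $CK^6$.

The product rule gives the bounds $CK^{12}$, $CK^{20}$ and $CK^{57}$ for $W$, $\Psi$ and $\Xi$. Taking $K_0\ge C$ finishes the proof. ∎

**Termination of Descend.** For $h\in\{W,\Psi\}$, a gradient step decreases $h$ by at least $\zeta^2/(2M)$. A curvature step decreases it by at least $\zeta^3/(3M^2)$. All iterates lie in $\mathcal B$, where $|h|\le M$. Each call therefore ends after at most $6M^3/\zeta^3=K^{O(1)}$ steps.

### B.2 Proof of Lemma 5.4

Every iterate satisfies $W(u)\le0$. Hence $\|\hat X(u)\|\le|u|$ and $\|u\|\le K|u|$. Theorem 4.2(b) gives $|u|^3\lesssim_p\|\hat X(u)\|$. It follows that
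$$|u|\lesssim_p1,\qquad \|\hat X(u)\|\lesssim_p1,\qquad \|u\|\lesssim_pK.$$
For $K\ge K_p$, the call therefore cannot fail.

At the output, $\nabla^2W(u_1)\succeq-\zeta I\succeq-2K^{-2}I$. Writing out this Hessian gives
$$|\xi|^2\le2K^{-2}\|\xi\|^2+\|D\hat X(u_1)\xi\|^2+\big\langle\hat X(u_1),D^2\hat X(u_1)[\xi,\xi]\big\rangle.$$
By Theorem 4.2(a) and Young's inequality, the last term is at most
$$C_p|\xi|^{3/2}\|D\hat X(u_1)\xi\|^{1/2}\le\tfrac12|\xi|^2+C_p\|D\hat X(u_1)\xi\|^2.$$
Rearranging proves (4). ∎

### B.3 Proof of Lemma 5.5

**Location of the iterates.** By (2) and Lemma 5.4, $\Psi(u_1)=\hat F(u_1)\lesssim_pK^2$. Let $u\in\mathcal B$ satisfy $\Psi(u)\le\Psi(u_1)$, and put $\theta^3=\|\hat X(u)-\hat X(u_1)\|$. Theorem 4.2(b) gives $|u|\lesssim_p1+\theta$. The lower bound in (2) then yields
$$\hat q(u)^2+K^8\theta^6\lesssim_pK^2+\theta^4\le K^2+1+\theta^6.$$
For $K\ge K_p$, this implies
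$$\theta\lesssim_pK^{-1},\qquad \hat q(u)\lesssim_pK,\qquad |u|\lesssim_p1,\qquad \|\hat X(u)\|\lesssim_p1.\tag{8}$$

Applying Theorem 4.2(b) to $0$ and $u$ gives $\|D\hat X(0)u\|\lesssim_p1$. By (1), $\|u\|\lesssim_pK$. Thus the call cannot fail, and (8) holds at $u_2$.

**Curvature.** Let $\|\xi\|=1$. We have
$$\nabla^2\Xi(u_2)[\xi,\xi]=\nabla^2\Psi(u_2)[\xi,\xi]+2K^{45}\|D\hat X(u_2)\xi\|^2.$$
If $\|D\hat X(u_2)\xi\|>K^{-12}$, this is at least $-M+2K^{21}\ge1$.

Suppose instead that $\|D\hat X(u_2)\xi\|\le K^{-12}$. Theorem 4.2(b), applied to $u_2$ and $u_1$, gives $\|D\hat X(u_1)\xi\|\lesssim_pK^{-2}$. By (4),
$$|\xi|\lesssim_pK^{-1}.$$
Applying the same theorem to $u_2$ and $0$ gives $\|D\hat X(0)\xi\|\lesssim_pK^{-1}$. By (1), $\hat q(\xi)^2\ge1-C_pK^{-2}$. Inequalities (3) and (8) now give
$$\nabla^2\hat F(u_2)[\xi,\xi]\ge\tfrac12-C_p/K.$$

Theorem 4.2(a) gives $\|D^2\hat X(u_2)[\xi,\xi]\|\lesssim K^{-6}$. The proximal term in $\Psi$ therefore contributes at least
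$$-2K^8\theta^3\cdot CK^{-6}\ge-C_p/K.$$
The total is at least $1/3$ for $K\ge K_p$. ∎

### B.4 Proof of Lemma 5.6

We have $\|\nabla\Xi(u_2)\|=\|\nabla\Psi(u_2)\|\le\zeta$. By the Hessian test and Lemma 5.3, $\nabla^2\Xi\succeq I/8$ within distance $K^{-58}/8$ of $u_2$. This radius exceeds $16\zeta$. Hence $\Xi$ has a local minimizer $u_\star$ with $\|u_\star-u_2\|\le8\zeta$.

A Newton step replaces an error $e\le8\zeta$ by at most $4K^{58}e^2\le e/2$. The map $u\mapsto X(Su)$ has Lipschitz constant at most $r^3K^7\le1$ on $\mathcal B$. The output is therefore within $\delta/2$ of $x_\star=X(Su_\star)$.

Let $y_\star=y^*(x_\star)$. Uniform convexity gives
$$\tfrac{2\mu}p\|y^*(x)-y_\star\|^{p-1}\le\|G(x,y_\star)\|\longrightarrow0\qquad(x\to x_\star).$$
By Lemma 4.1, every $x$ near $x_\star$ thus equals $X(Su)$ for some $u$ near $u_\star$. Writing $x_i=X(Su_i)$, we conclude that $x_\star$ locally minimizes
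$$\Phi(x)+r^{-2}\big(K^8\|x-x_1\|^2+K^{45}\|x-x_2\|^2\big).$$

The negative gradient of the quadratic term is therefore a Fréchet subgradient $w$ of $\Phi$ at $x_\star$. Since $\|\hat X(u_\star)-\hat X(u_2)\|\le8K^{-53}$, the first test gives
$$\|w\|\le r\Big[2K^8\big(\tfrac14K^{-2}+8K^{-53}\big)+16K^{-8}\Big]\le rK^6=\epsilon.\qquad∎$$

### B.5 Proof of Theorem 5.1

Lemma 5.6 shows that any output is correct. By Lemmas 5.4 and 5.5, the algorithm stops with $K\le2K_p$. In each round, Stage 1 stays in $\mathcal S$ and makes at most $Lr^{-4}=LK^{24}\epsilon^{-4}$ moves. The other stages take $K^{O(1)}+O(\log(2/\delta))$ steps.

It remains to account for finite precision. Put $\eta=(\epsilon\delta/K)^{c'}$ for a large absolute constant $c'$.

- The contraction in Lemma 4.1 evaluates $\phi$, and hence $F$ and $X$, to accuracy $\eta$ with $O(\log(1/\eta))$ oracle calls.
- Only first and second derivatives are computed. Finite differences give them to accuracy $(K/\epsilon)^{O(1)}\eta^{1/3}$.
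- The matrices $JJ^\top$, $N$ and $\nabla^2\Xi$ have eigenvalues between $(\epsilon/K)^{O(1)}$ and $(K/\epsilon)^{O(1)}$ wherever they are inverted. Diagonalization and negative-curvature directions are needed only to accuracies of order $r^2$ and $\zeta$.

Each step can thus be carried out with $O(\log(1/\eta))$-bit numbers, with error below any prescribed fixed power of $\epsilon\delta/K$.

These errors do not accumulate. After a move in Stage 1, regard a point of $\mathcal M$ within $\eta$ of the stored point as the new $\bar z$. The resulting change in $f$ is much smaller than $r^4$. The estimates for Descend and Newton's method apply afresh at each stored iterate.

Finally, every comparison has slack. Changing the thresholds $r^4$ and $\zeta$ by a factor of two affects only constants, and Lemma 5.5 gives both tests of Stage 4 with a margin. Each step costs $\operatorname{poly}(d,\log(1/\eta))$ time, which proves the bound. ∎

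### B.6 Proof of Corollary 5.2

Run Algorithm 2 with $\epsilon/2$. In case (b), take $\delta=(\epsilon/2\kappa)^4$.

In case (a), take $\delta=\epsilon/(16L^4\kappa^3)$. If $\|x-x_\star\|\le\delta$, then $(x,y^*(x))$ is within $2L\kappa\delta$ of $(x_\star,y_\star)$. The hypergradient expression $\nabla_xf-(\nabla^2_{yx}g)^\top H^{-1}\nabla_yf$ is $4L^3\kappa^2$-Lipschitz on the unit ball around $\bar z$. Hence $\|\nabla\Phi(x)-\nabla\Phi(x_\star)\|\le\epsilon/2$. ∎

## C Proof of Theorem 6.1

We reduce from Max-Cut, which is NP-complete (Garey et al., 1976). An instance is a simple graph on $n\ge2$ vertices and an integer $1\le\ell\le n^2/2$. It is a yes-instance if some cut has at least $\ell$ edges.

Hardness of testing nonnegativity is not enough here, because the instance must also have no stray stationary points near the origin. The next lemma provides this.

**Lemma C.1.** One can construct in polynomial time a quartic form $Q$ on $\mathbb R^n$, with polynomially bounded integer coefficients, such that $\|\nabla Q(y)\|\ge4\|y\|^3$ for all $y$. For a yes-instance, $Q$ takes a negative value. For a no-instance, $Q(y)\ge\|y\|^4$ for all $y$.

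*Proof.* Let $\mathcal L$ be the graph Laplacian and $A=\frac{2\ell-1}nI-\frac12\mathcal L$. Then $\|A\|\le n$. For a sign vector $\sigma$, the number
$$\sigma^\top A\sigma=2\ell-1-2\operatorname{cut}(\sigma)$$
is an odd integer, and it is negative exactly when the cut has at least $\ell$ edges. Define
$$Q_0(y)=16n^6\Big(n\sum_iy_i^4-\|y\|^4\Big)+\|y\|^2\,y^\top Ay.$$
On the sphere $\|y\|^2=n$, the first term equals $16n^7\sum_i(y_i^2-1)^2$. In particular, $Q_0(\sigma)=n\sigma^\top A\sigma$, which settles the yes-case.

Suppose $\|y\|^2=n$ and $\|\nabla Q_0(y)\|\le4n^{5/2}$. The gradient of the second term has norm at most $4n^{5/2}$. The $i$-th partial derivative of the first term is $64n^7y_i(y_i^2-1)$. Thus
$$|y_i|\,|y_i^2-1|\le\eta:=n^{-9/2}/8.$$
This gives $y_i^2\le1+\eta$ for every $i$. The squares sum to $n$, so $|y_i^2-1|\le n\eta$. The sign vector $\sigma$ of $y$ then satisfies $\|y-\sigma\|\le n^{3/2}\eta$, and
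$$|Q_0(y)-n\sigma^\top A\sigma|\le16n^{10}\eta^2+2n^4\eta\le n/2.\tag{9}$$

In particular, $|Q_0(y)|\ge n/2$. Euler's identity $\langle\nabla Q_0(y),y\rangle=4Q_0(y)$ gives $\|\nabla Q_0(y)\|\ge2\sqrt n$. This bound is trivial at the remaining points of the sphere.

Finally, the minimum of $Q_0$ on the sphere lies in $[-n^3,n^3]$. At a minimizer, $\nabla Q_0(y)=4Q_0(y)y/n$, so (9) applies. For a no-instance, the minimum is therefore at least $n/2$. The form $Q=2nQ_0$ has all the required properties. ∎

For each setting, we construct an instance with $\Phi(0)=0$ that is differentiable away from the origin and has three properties.

- **(P1)** $\|\nabla\Phi(x)\|>1$ whenever $0<\|x\|\le1$.
- **(P2)** For a no-instance, the same holds when $\|x\|>1$.
- **(P3)** For a yes-instance, there are a unit vector $v$ and $\gamma>0$ with $\Phi(\pm tv)\le-\gamma t$ for all small $t>0$.

For a no-instance, only the origin can be $1$-stationary, so every valid output has norm at most $1/3$. For a yes-instance, adding the subgradient inequalities at $tv$ and $-tv$ shows that the origin has no Fréchet subgradient. Every valid output then has norm greater than $2/3$. The norm of the output thus decides Max-Cut.

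We use the standard fact that $\|y\|^p/p$ is $(2^{2-p},p)$-uniformly convex. In each construction, the highest-degree term of $\Phi$ confines $\mathcal S$ to a ball of radius $n^{O(1)}$. This gives polynomial bounds on the required derivatives and on the initial gap.

**(i)** Put $k=\lceil p/2\rceil$ and
$$g=\tfrac1p\|y\|^p-\langle x,y\rangle,\qquad f=2kQ(y)+\|y\|^{2k}.$$
Here $J=[-I,H]$. Since $p\ge5$, the map $\|y\|^{p-2}y$ has a locally Lipschitz third derivative. All three assumptions therefore hold.

On $\mathcal M$ we have $x=\|y\|^{p-2}y$, and for $y\ne0$,
$$\|\nabla\Phi(x)\|=\|H^{-1}\nabla f(y)\|\ge\frac{\|\nabla f(y)\|}{(p-1)\|y\|^{p-2}}.\tag{10}$$
For $\|y\|\le1$, we have $\|\nabla f(y)\|\ge6k\|y\|^3$, which proves (P1). For a no-instance, the radial derivative of $f$ is at least $2k\|y\|^{2k-1}$, which proves (P2). Along a line where $Q<0$, we have $\Phi(x)\le-\gamma\|x\|^{4/(p-1)}$ near zero. Since $4/(p-1)\le1$, this proves (P3).

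**(ii)** Write $Q=\|a\|^2-\|b\|^2$, where $a$ and $b$ are vectors of quadratic forms. To do so, factor each term of $Q$ as a product $m_1m_2$ of quadratic terms and use $4m_1m_2=(m_1+m_2)^2-(m_1-m_2)^2$. Put
$$h(x)=(\|x\|^2,a(x)),\qquad h'(x)=(\|x\|^2,b(x)).$$
The lower-level variable has two blocks $y,y'$, and
$$g=\tfrac14\|y\|^4+\tfrac14\|y'\|^4-\langle h(x),y\rangle-\langle h'(x),y'\rangle.$$
This function is $(1/8,4)$-uniformly convex.

For $x\ne0$, let $\rho=\|h\|^{2/3}$ and $\rho'=\|h'\|^{2/3}$. The lower-level solution is $y=h/\rho$, $y'=h'/\rho'$. Since $\rho^3-\rho'^3=Q$,
$$\Phi_0(x):=y_1'-y_1=\omega(x)Q(x),\qquad \omega=\frac{\|x\|^2}{\rho\rho'(\rho^2+\rho\rho'+\rho'^2)}.$$
The function $\Phi_0$ is even and homogeneous of degree $2/3$.

On the unit sphere, $1\le\rho,\rho'\le n^{O(1)}$, so $1/\omega$ and $\|\nabla\omega\|$ are $n^{O(1)}$. Euler's identity gives $|\Phi_0|\le\frac32\|\nabla\Phi_0\|$ there. Consequently,
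$$4\le\|\nabla Q\|\le\frac{\|\nabla\Phi_0\|}\omega+\frac{|\Phi_0|\,\|\nabla\omega\|}{\omega^2}\le\Gamma\|\nabla\Phi_0\|,$$
where $\Gamma$ is a sufficiently large fixed power of $n$.

Take $f=\Gamma(y_1'-y_1)+\|x\|^2$. Then $\|\nabla\Phi(x)\|\ge4\|x\|^{-1/3}-2\|x\|$, which proves (P1). For a no-instance, the radial derivative is at least $2\|x\|$, which proves (P2). Homogeneity of $\Phi_0$ gives (P3).

**(iii)** Take $g=\frac14\|y\|^4-\langle x,y\rangle$ and
$$f=4Q(y)/\|y\|+\|y\|^4,\qquad f(0)=0.$$
The first term is homogeneous of degree three and smooth away from zero, so its Hessian is Lipschitz.

On the unit sphere, Euler's identity gives
$$\|\nabla(Q/\|y\|)\|=\|\nabla Q-Qy\|\ge\tfrac34\|\nabla Q\|\ge3.$$
Hence $\|\nabla f(y)\|\ge8\|y\|^2$ for $\|y\|\le1$. For a no-instance, the radial derivative is at least $4\|y\|^3$. Inequality (10) with $p=4$ proves (P1) and (P2). Since $\|x\|=\|y\|^3$, (P3) holds as well. ∎

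## D Proof of Theorem 6.2

We use the following result of Fearnley et al. (2024, Theorem 2.1 and the discussion after it), after an affine change of the box. Given a rational quadratic polynomial $\varphi$ and $\tau>0$ in binary, it is CLS-hard to find $t\in[-1,1]^n$ such that, for every $i$,
$$t_i>-1\ \Rightarrow\ \partial_i\varphi(t)\le2\tau,\qquad t_i<1\ \Rightarrow\ \partial_i\varphi(t)\ge-2\tau.\tag{11}$$
By scaling, we may assume that $\tau\le1/2$ and that, on all of $\mathbb R^n$,
$$|\partial_i\varphi(t)|\le\max(1,\|t\|_\infty),\qquad |\partial_i\varphi(t)-\partial_i\varphi(t')|\le\|t-t'\|_\infty.$$

### D.1 From Box Constraints to a Quartic

This step uses chains of quartic penalties, as do Kroer et al. (2026). Choose a positive integer $m=O(\log(1/\tau))$ with $2^me^{-\tau2^m}\le\tau^2/8$. In the $D=n(m+1)$ variables $v_{i,j}$, where $0\le j\le m$, define
$$P(v)=\tau\varphi(t)+\frac12\sum_{i=1}^n\sum_{j=1}^{m+1}(v_{i,j-1}^2-v_{i,j})^2,\qquad t_i=v_{i,0},\quad v_{i,m+1}=0.$$
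The quartic part of $P$ is $\frac12\|v\|_4^4$. We can therefore compute $R\ge1$, of polynomial bit length, such that
$$\langle\nabla P(v),v\rangle\ge\|v\|^4/D\qquad(\|v\|\ge R).\tag{12}$$
Put $\theta=6^{-m}\tau^2/16$ and $\varsigma=(6R^2)^{-m}\theta$.

**Lemma D.1.** Suppose $\|v\|\le R$ and $\|\nabla P(v)\|\le\varsigma$. Replacing every $t_i$ with $|t_i|>1-\tau$ by its sign gives a solution of (11).

*Proof.* Fix a chain $i$ and suppress its index. Put $\lambda_j=v_{j-1}^2-v_j$. Approximate stationarity gives
$$|\tau\partial_i\varphi(t)+2t_i\lambda_1|\le\varsigma,\qquad \lambda_j=2v_j\lambda_{j+1}+e_j,\quad |e_j|\le\varsigma\quad(1\le j\le m).\tag{13}$$
The second relation implies
$$\lambda_j(1+2\lambda_{j+1})=2v_{j-1}^2\lambda_{j+1}+e_j,\qquad v_j(1+2\lambda_{j+1})=v_{j-1}^2-e_j.$$
Starting from $\lambda_{m+1}=v_m^2\ge0$, backward induction in the first identity gives
$$\lambda_j\ge-(6R^2)^{m+1-j}\varsigma\ge-\theta.$$
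The second identity then gives $v_j\ge-2\varsigma$. Thus $|v_j|\le v_{j-1}^2+\theta$.

*No coordinate lies far outside the box.* Suppose $|t_i|=\|t\|_\infty\ge1+\tau$. By (13), $\lambda_1\le\tau$. If $|v_{j-1}|\ge1+\tau$ and $\lambda_j\le\tau$, then $v_j\ge1+\tau$ and $\lambda_{j+1}\le\tau$. Induction gives both $v_m\ge1+\tau$ and $v_m^2=\lambda_{m+1}\le\tau$, a contradiction.

*Interior coordinates.* Suppose $|t_i|\le1-\tau$. Induction gives $|v_j|\le(1-\tau)^{2^j}+3^j\theta\le1$. By (13),
$$|\lambda_1|\le2^m(v_m^2+\varsigma)\le2^m\big(e^{-\tau2^m}+2\cdot3^m\theta\big)\le\tau^2/4.$$
Hence $|\partial_i\varphi(t)|\le\tau$.

*Boundary coordinates.* Suppose $1-\tau<|t_i|<1+\tau$. Since $\lambda_1\ge-\theta$, (13) gives
$$\operatorname{sign}(t_i)\,\partial_i\varphi(t)\le(\varsigma+3\theta)/\tau\le\tau.$$

Rounding changes each partial derivative by at most $\tau$, which proves (11). ∎

### D.2 From the Quartic to a Hypergradient

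Put $k=\lceil p/2\rceil$. Choose a rational $\eta\in(0,1/R]$ such that every coefficient of $\eta P$ has absolute value at most one and
$$3R^{p-2}\eta^{p-5}\le\varsigma/2.$$
Since $p>5$ is fixed, $\eta$ can have polynomial bit length. For $x,y\in\mathbb R^D$, define
$$g(x,y)=\tfrac1p\|y\|^p+\tfrac12\eta^{2k}\|y\|^2-\langle x,y\rangle,\qquad f(y)=pD\,\eta^4P(y/\eta)+\|y\|^{2k}.$$

The coefficients of $\eta^4P(y/\eta)$ have absolute value at most one. As in Appendix C, Assumptions 3.2–3.4 hold with $\mu=2^{2-p}$ and $L=D^{O(1)}$. The lower level is also $1/\kappa$-strongly convex, with $\kappa=\eta^{-2k}$.

Suppose $\|\nabla\Phi(x)\|\le1$, and let $y=y^*(x)$. Since $\nabla f(y)=H\nabla\Phi(x)$,
$$\|\nabla f(y)\|\le p\max(\|y\|,\eta)^{p-2}.\tag{14}$$
If $\|y\|\ge\eta R$, then by (12) the radial derivative of $f$ is at least
$$p\|y\|^3+2k\|y\|^{2k-1}>p\|y\|^{p-2},$$
which contradicts (14). Thus $v=y/\eta$ satisfies $\|v\|<R$.

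Using (14) again,
$$pD\,\eta^3\|\nabla P(v)\|\le p(\eta R)^{p-2}+2k(\eta R)^{2k-1}\le3p(\eta R)^{p-2}.$$
Hence $\|\nabla P(v)\|\le\varsigma/2$.

The vector $y^*(x)$ is a positive multiple of $x$, so bisection computes it to polynomially many bits in polynomial time. Approximating the multiple from below gives a rational vector that satisfies the hypotheses of Lemma D.1. That lemma produces a solution of (11), which completes the reduction. ∎
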